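# A SHORT PROOF OF THE CRITERION FOR INCURABLE LANCZOS BREAKDOWN FOR DIAGONALIZABLE COMPLEX SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the look-ahead Lanczos process, in exact arithmetic, for a diagonalizable complex symmetric matrix. By a theorem of Freund, incurable breakdown occurs if, and only if, one of the nonzero eigenspace components $u$ of the starting vector satisfies $u^Tu=0$. We derive this criterion from one identity for Lagrange polynomials, without moment matrices, determinants, or Kronecker's theorem. Incurable breakdown is understood in the standard sense, which is also the one used in Freund's argument. With the normalization printed in his 1989 report, one implication is false. We give a counterexample and the exact criterion for that version. We also include a direct proof of his theorem that, for nonsingular complex symmetric systems with a spectrally symmetric initial residual, the minimal residual method for the real symmetric formulation reproduces conjugate gradients for the normal equations.

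**Key words.** complex symmetric matrices, look-ahead Lanczos algorithm, incurable breakdown, formal orthogonal polynomials

**AMS(MOS) subject classifications.** 65F10, 65F15

## 1. Introduction.

For a complex symmetric matrix $A=A^T$, the Lanczos process builds a basis of the Krylov subspace generated by a vector $r_0$, using the bilinear form $y^Tx$. This form admits *quasi-null* vectors, i.e. vectors $v\ne0$ with $v^Tv=0$, and the recursion breaks down when it meets one. The look-ahead algorithms of Taylor [12], Parlett, Taylor, and Liu [9], and their successors [1, 6] then continue with a block step. If no block of any size will do, the breakdown is called *incurable*.

In the report which introduced the quasi-minimal residual method for complex symmetric systems, Freund [4, Theorem 5.1] characterized this event for diagonalizable $A$. It occurs exactly when $r_0$ has a quasi-null component in some eigenspace of $A$. This result determines when the Lanczos process underlying the method can be completed, and we regard it as the main theorem of [4].

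The proof in [4] passes from orthogonal polynomials to Hankel matrices of moments. It sums the generating series of the moments, counts its poles, and applies Kronecker's theorem on the rank of infinite Hankel matrices. Incurable breakdown for general matrices has been analyzed in Taylor's mismatch theorem [12], by Parlett [8] through minimal realizations, and by Pozza and Pranić [10] through Gauss quadrature. The shortest earlier route we know replaces Kronecker's theorem by the classical Vandermonde factorization of a Hankel matrix (see e.g. [2]).

Here, we work directly from the definition and read off both implications from the single identity (3.2) below. The device of testing against Lagrange polynomials is borrowed from the theory of Gauss quadrature (e.g. [11, Section 3.4]).

One point about the statement needs care. The argument in [4] proves the criterion for the standard notion of incurable breakdown. The definition printed in [4, (5.1)–(5.2)] contains an additional normalization, and if this is taken literally, the "if" part of the theorem is false. We settle both readings. All our remarks on [4] concern the 1989 report, not its later versions.

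The paper is organized as follows. Section 2 contains the definitions, and Section 3 the proof of the criterion. In Section 4, we treat the printed normalization. In Section 5, which is independent of the rest, we give a direct proof of [4, Theorem 6.4] on equivalent real systems. Section 6 contains concluding remarks.

Throughout, $A=A^T$ is a complex $n\times n$ matrix, $r_0\in\mathbf C^n$ is nonzero, and arithmetic is exact. We write $\Pi_k$ for the complex polynomials of degree at most $k$, with $\Pi_{-1}:=\{0\}$, and
$$K_k(c,B):=\{P(B)c\mid P\in\Pi_{k-1}\}.$$
The number $m:=\dim K_n(r_0,A)$ is the grade of $r_0$, denoted by $m_\star$ in [4]. Norms are Euclidean.

## 2. Regular polynomials and incurable breakdown.

In this section, we recall the standard terminology. For polynomials $P,Q$, set
$$(P,Q):=\big(P(A)r_0\big)^TQ(A)r_0. \tag{2.1}$$
A monic polynomial of degree $k$ is called *regular* if it is the one and only monic polynomial of degree $k$ which is orthogonal to $\Pi_{k-1}$ with respect to (2.1); see [3] or [10, Definition 3.4]. In this case we also call the degree $k$ regular. The degree $0$ is always regular.

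Let $\Psi$ be the monic polynomial of least degree with $\Psi(A)r_0=0$. It has degree $m$, and it is orthogonal to all polynomials. No degree $k>m$ is regular, since adding $\Psi$ to one candidate produces another. The regular degrees therefore form a finite sequence
$$0=n_0<n_1<\cdots<n_J\le m.$$

The look-ahead process steps from each regular polynomial $P$, represented by the vector $P(A)r_0$, to the next. It ends with a block tridiagonal matrix of order $n_J$. If $n_J=m$, the last vector is $\Psi(A)r_0=0$, and the Krylov subspace is exhausted. *Incurable breakdown* is the remaining case $n_J<m$. Thus
$$\text{no incurable breakdown occurs}\iff \Psi\text{ is regular}. \tag{2.2}$$

*Remark 2.1.* This remark serves only for the comparison with [4]. Put $\mu_j:=r_0^TA^jr_0$. The orthogonality conditions for a monic polynomial of degree $m$ form a square linear system for its lower coefficients, with matrix $M_{m-1}:=(\mu_{j+l})_{j,l=0}^{m-1}$. Hence $\Psi$ is regular iff $M_{m-1}$ is nonsingular. This is precisely the property which the proof of [4, Theorem 5.1] shows to be equivalent to (3.1) below.

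## 3. The criterion for incurable breakdown.

In this section and the next, $A$ is diagonalizable. Splitting $r_0$ into its nonzero components in the eigenspaces of $A$, we write
$$r_0=u_1+\cdots+u_m,\qquad Au_l=\lambda_lu_l,\quad u_l\ne0,\quad \lambda_1,\dots,\lambda_m\text{ distinct}.$$
The nonzero coefficients $\rho_l$ of [4, (5.6)] are absorbed into the $u_l$. Since the $u_l$ are linearly independent, $P(A)r_0=\sum_lP(\lambda_l)u_l$ is zero iff $P$ vanishes at every $\lambda_l$. So $\Psi(\lambda)=\prod_l(\lambda-\lambda_l)$, and the number of components is indeed $m$. Moreover, $u_j^Tu_l=0$ for $j\ne l$, because $\lambda_ju_j^Tu_l=u_j^TAu_l=\lambda_lu_j^Tu_l$.

THEOREM 3.1 (Freund). *Let $A=A^T$ be diagonalizable. Then no incurable breakdown, in the sense of Section 2, occurs if, and only if,*
$$w_l:=u_l^Tu_l\ne0\quad\text{for all}\quad l=1,\dots,m. \tag{3.1}$$

*Proof.* Let $L_l(\lambda):=\prod_{j\ne l}(\lambda-\lambda_j)/(\lambda_l-\lambda_j)\in\Pi_{m-1}$. Then $L_l(A)r_0=u_l$, and therefore
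$$(P,L_l)=\sum_jP(\lambda_j)\,u_j^Tu_l=w_lP(\lambda_l)\quad\text{for every polynomial }P. \tag{3.2}$$

If all $w_l\ne0$, then by (3.2) a monic $P$ of degree $m$ which is orthogonal to $\Pi_{m-1}$ vanishes at $\lambda_1,\dots,\lambda_m$. Hence $P=\Psi$, and $\Psi$ is regular.

If some $w_l=0$, then by (3.2) $L_l$ is orthogonal to all polynomials. Hence $\Psi+L_l$ is a second monic polynomial of degree $m$ orthogonal to $\Pi_{m-1}$, and $\Psi$ is not regular. □

As in [4], this has the following consequence.

COROLLARY 3.2. *If $A=A^T$ has $n$ distinct eigenvalues, then no starting vector leads to incurable breakdown in the sense of Section 2.*

*Proof.* Complete $u_l$ to a basis of eigenvectors. It is orthogonal to the other $n-1$ basis vectors. If also $u_l^Tu_l=0$, then $u_l^Ty=0$ for all $y\in\mathbf C^n$, which contradicts $u_l\ne0$. □

For comparison, the Vandermonde route has three steps. One translates regularity into nonsingularity of $M_{m-1}$, factors $M_{m-1}=V^T\operatorname{diag}(w_l)V$ with $V=(\lambda_l^{\,j})$, and invokes the nonsingularity of $V$. The two arguments are related, since the coefficients of the $L_l$ are the entries of $V^{-1}$. The proof above omits the translation and the factorization. In place of the third step, it uses only that a monic polynomial of degree $m$ is determined by $m$ distinct zeros.

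The same reasoning also locates the breakdown, with no rank computation. The conclusion is known from the theory of the mismatch theorem (cf. [12, 8, 10]).

PROPOSITION 3.3. *Let $A=A^T$ be diagonalizable and $S:=\{l\mid w_l\ne0\}$. Then the last regular polynomial is $W(\lambda):=\prod_{l\in S}(\lambda-\lambda_l)$. In particular, $m-n_J$ is the number of quasi-null vectors among $u_1,\dots,u_m$.*

*Proof.* We have $(P,Q)=\sum_{l\in S}w_lP(\lambda_l)Q(\lambda_l)$, so $W$ is orthogonal to all polynomials. No degree $k>|S|$ is regular, since $W$ can be added to any candidate. If $P$ is monic of degree $|S|$ and orthogonal to $\Pi_{|S|-1}$, the choice $Q=W/(\lambda-\lambda_l)$ gives $P(\lambda_l)=0$ for each $l\in S$. Hence $P=W$, and $W$ is regular. □

Thus, if (3.1) fails, the process ends at the nonzero vector $W(A)r_0$, which is orthogonal to the whole Krylov subspace.

## 4. On the normalization of the last Lanczos vector.

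Read literally, the condition "$k_J=m_\star$" of [4, (5.1)–(5.2)] asks for a vector
$$v\in K_m(r_0,A)\quad\text{with}\quad v^Ty=0\ \text{ for all }y\in K_{m-1}(r_0,A),\qquad v^Tv=1. \tag{4.1}$$
In [4], this is identified with the nonsingularity of $M_{m-1}$. However, (4.1) is stronger, because it does not allow the process to finish with a block of size greater than one. The identity (3.2) gives the exact condition here as well. Let
$$a_l:=\prod_{j\ne l}(\lambda_l-\lambda_j)^{-1}\ne0$$
be the leading coefficient of $L_l$.

PROPOSITION 4.1. *Let $A=A^T$ be diagonalizable. A vector (4.1) exists if, and only if, (3.1) holds and*
$$\sum_{l=1}^m\frac{a_l^2}{w_l}\ne0. \tag{4.2}$$

*Proof.* Write $v=P(A)r_0$ with $P\in\Pi_{m-1}$. For $Q\in\Pi_{m-1}$, let $c(Q)$ be the coefficient of $\lambda^{m-1}$. The orthogonality in (4.1) says that the functional $(P,\cdot)$ vanishes on $\ker c=\Pi_{m-2}$. Equivalently, it equals $\gamma c$ on $\Pi_{m-1}$ for some $\gamma\in\mathbf C$. The $L_l$ form a basis of $\Pi_{m-1}$, so by (3.2) this means
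$$w_lP(\lambda_l)=\gamma a_l,\qquad l=1,\dots,m. \tag{4.3}$$
In that case, since $P=\sum_lP(\lambda_l)L_l$,
$$v^Tv=(P,P)=\gamma\sum_la_lP(\lambda_l).$$
If $v^Tv=1$, then $\gamma\ne0$, and (4.3) implies (3.1). Whenever (3.1) holds, each $\gamma$ determines exactly one $P$ through (4.3), and $v^Tv=\gamma^2\sum_la_l^2/w_l$. This can be made equal to $1$ iff (4.2) holds. □

So the "only if" part of [4, Theorem 5.1] is true under the literal reading too. The "if" part is not.

*Example 4.2.* Let $A=\operatorname{diag}(1,2,3)$ and $r_0=(2,4,i\sqrt2)^T$. Then
$$(w_1,w_2,w_3)=(4,16,-2),\qquad (a_1,a_2,a_3)=(\tfrac12,-1,\tfrac12).$$
Condition (3.1) holds, but the sum in (4.2) is $\frac1{16}+\frac1{16}-\frac18=0$. One can also see this directly: the vectors orthogonal to $r_0$ and $Ar_0$ are the multiples of the quasi-null vector
$$y=\tfrac14(3A-5I)r_0=(-1,1,i\sqrt2)^T.$$
Hence no vector (4.1) exists. Nevertheless, the breakdown at $y$ is curable. The Gram matrix of $r_0,y,Ay$ is the nonsingular block diagonal matrix
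$$\begin{bmatrix}18&0&0\\0&0&-3\\0&-3&-13\end{bmatrix},$$
so one look-ahead step of size two completes the basis, as Theorem 3.1 predicts.

## 5. The connection between MR and CGNR.

We now turn to a linear system $Ax=b$ with $A=A^T$ nonsingular, but not necessarily diagonalizable. Let $x_0$ be an initial guess and $r_0=b-Ax_0$. Set
$$\phi(y):=\begin{bmatrix}\operatorname{Re}y\\ \operatorname{Im}y\end{bmatrix},\qquad B:=\begin{bmatrix}\operatorname{Re}A&\operatorname{Im}A\\ \operatorname{Im}A&-\operatorname{Re}A\end{bmatrix},\qquad g:=\phi(r_0).$$
The matrix $B$ is real symmetric, and multiplying out gives
$$B\phi(y)=\phi(A\bar y),\qquad B^2\phi(y)=\phi(AA^Hy),\qquad \phi(x)^T\phi(y)=\operatorname{Re}(x^Hy). \tag{5.1}$$
In particular, $Ax=b$ is equivalent to the real system $B\phi(\bar x)=\phi(b)$, whose residual is $\phi(b-Ax)$.

The minimal residual iterate $x_k^{MR}$ for the real system minimizes $\|b-Ax\|$ subject to
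$$\phi(\bar x)\in\phi(\bar x_0)+\operatorname{span}_{\mathbf R}\{g,Bg,\dots,B^{k-1}g\}.$$
The iterate $x_l^{CGNR}$ of conjugate gradients for the normal equations minimizes $\|b-Ax\|$ over $x_0+K_l(A^Hr_0,A^HA)$.

The proof of the next theorem in [4] quotes from [5] that MR stagnates at odd steps, and uses separately that the CGNR polynomials are real. We obtain both facts from one application of the Pythagorean theorem. The splitting into even and odd powers is standard. For the antilinear map $y\mapsto A\bar y$ and a related stagnation effect, see Huhtanen and Perämäki [7].

THEOREM 5.1 (Freund [4, Theorem 6.4]). *Let $A=A^T$ be nonsingular. Suppose that $g=\sum_{j=1}^{2n}c_jq_j$, where $q_1,\dots,q_{2n}$ is an orthonormal basis of $\mathbf R^{2n}$ and*
$$Bq_j=\sigma_jq_j,\qquad Bq_{n+j}=-\sigma_jq_{n+j},\qquad |c_j|=|c_{n+j}|,\qquad j=1,\dots,n.$$
*Then $x_l^{CGNR}=x_{2l}^{MR}=x_{2l+1}^{MR}$ for $l=0,1,\dots$.*

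*Proof.* Put $y_p:=(AA^H)^pr_0$, so that $\phi(y_p)=B^{2p}g$ by (5.1), and let
$$E:=g+\operatorname{span}_{\mathbf R}\{B^2g,B^4g,\dots,B^{2l}g\}.$$
For each of the three iterates, $\phi(b-Ax)$ is by definition the shortest vector in $E+F$, where
$$F=\begin{cases}\operatorname{span}_{\mathbf R}\{B^tg\mid 1\le t\le k,\ t\text{ odd}\}&\text{for MR with }k=2l,\,2l+1,\\[2pt] \operatorname{span}_{\mathbf R}\{\phi(iy_t)\mid 1\le t\le l\}&\text{for CGNR}.\end{cases}$$
In each case $F$ is orthogonal to every vector of $E$. Indeed, for all $p\ge0$,
$$(B^{2p}g)^TB^tg=\sum_{j=1}^n\sigma_j^{2p+t}\,(c_j^2-c_{n+j}^2)=0\qquad(t\text{ odd}),$$
and, since $AA^H$ is Hermitian,
$$\phi(y_p)^T\phi(iy_t)=\operatorname{Re}\big(i\,r_0^H(AA^H)^{p+t}r_0\big)=0.$$
Thus $\|e+f\|^2=\|e\|^2+\|f\|^2$ for $e\in E$ and $f\in F$. So in all three cases $\phi(b-Ax)$ is the unique shortest vector of $E$. Since $A$ is nonsingular, the three iterates coincide. □

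## 6. Concluding remarks.

For diagonalizable $A=A^T$, the identity $(P,L_l)=w_lP(\lambda_l)$ decides whether incurable breakdown occurs. A nonzero $w_l$ forces a zero of $P$ at $\lambda_l$, and a vanishing $w_l$ destroys uniqueness. The same identity gives the additional condition (4.2) under which the last Lanczos vector can be normalized. These results concern exact breakdowns only, and they make no assertion about near-breakdowns in floating-point arithmetic.
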